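# Quantile Smoothing Splines: The Rate of Convergence by Counting Interpolated Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Koenker and Ng (1992) state the rate $O_p(n^{-2/5}(\log n)^2)$ for a conditional quantile function estimated by parabolic splines with a roughness bound. We give an elementary proof that uses no entropy, symmetrization or concentration inequality. It rests on the fact that a fit with $d$ parameters interpolates, almost surely, at most $d$ observations. We assume that the true function has a bounded second derivative and obeys the roughness bound, and that the conditional density is bounded away from $0$ and $\infty$ on a band around it. With a fixed roughness bound the design is arbitrary. With a bound of order $\log n$ we require intervals of radius $t$ centered in the support of the design to have probability at least $e^{-o(1/t)}$. The original statement has no design condition, and we show that it is false without one: even $e^{-O(t^{-\gamma})}$ is insufficient for every $\gamma>1$. Under our conditions a slightly finer mesh gives $O_p(n^{-2/5})$.

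*Some Key Words:* Quantiles, Smoothing Splines, Sieve Estimators, Effective Dimension, Leave-One-Out Methods.

## 1. INTRODUCTION

Rates of convergence for spline estimators of conditional quantiles have been obtained in several ways. Koenker and Ng (1992), henceforth KN, sketch a proof of their main asymptotic result, Theorem 2, from an entropy calculation and the sieve theorem of Shen and Wong (1994). Optimal rates for related estimators were later found by He and Shi (1994) and Shen (1998), and Portnoy (1997) developed the local theory.

The shortest earlier route known to us localizes the estimator by convexity and then bounds an empirical process by symmetrization and the contraction inequality. See van de Geer (2007) and Chinot, Lecué and Lerasle (2020) for arguments of this kind. That route still controls the objective function uniformly over a class of candidate fits.

Uniform control can be avoided altogether. KN propose the number of interpolated observations as a measure of effective dimension, and this number bounds the risk directly. If a new observation moves the fitted value at its design point from $a$ to $b$, then every response between $a$ and $b$ would have been interpolated. Interpolation has probability at most $d/(n+1)$. So if the response has density at least $m$, the expected move is at most $d/(m(n+1))$.

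Sections 1.1 and 1.2 make this precise, and Section 2 deduces the rate. These three parts are the whole proof, and the only probability inequality they use is Markov's.

KN's Theorem 2 cannot be proved exactly as printed. Section 2 says how we read its hypotheses and adds a mild design condition when the roughness bound grows. Section 3, which the proof does not use, shows that this condition can be neither dropped nor much weakened.

### 1.1. The Effect of One More Observation

Fix $0<\tau<1$ and let $\rho_\tau(u)=(\tau-I(u<0))u$. This function is convex, with Lipschitz constant at most one. Let $V$ be a $d$-dimensional space of bounded measurable functions on a set $S$, equipped with any Euclidean norm. Let $\mathcal C\subset V$ be nonempty, compact and convex, and let $\tilde g$ be any minimizer over $\mathcal C$ of

$$R[g]=\sum_{i=1}^n\rho_\tau(y_i-g(x_i)).$$

Given a further design point $x_*$ and a trial response $y$, let $g_y$ minimize

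$$R_y[g]=R[g]+\rho_\tau(y-g(x_*))$$

over $\mathcal C$. If there are several minimizers, take the one of least norm.

**Theorem 1.1.** Let $y_*$ be any real number. If $y$ lies strictly between $\tilde g(x_*)$ and $g_{y_*}(x_*)$, then $g_y(x_*)=y$.

**Proof.** For every $y$, the value $g_y(x_*)$ lies weakly between $\tilde g(x_*)$ and $y$. Otherwise a short step from $g_y$ toward $\tilde g$ would strictly lower the new term and, by convexity, would not raise $R$.

Suppose $\tilde g(x_*)<y<g_{y_*}(x_*)$; the other case is symmetric. The first paragraph gives $g_y(x_*)\le y<y_*$. If $g_y(x_*)<y$, then both $y-g(x_*)$ and $y_*-g(x_*)$ are positive for $g$ near $g_y$, so $R_y$ and $R_{y_*}$ differ there by a constant. Since $g_y\ne g_{y_*}$, a short step from $g_y$ toward $g_{y_*}$ either lowers $R_{y_*}$, or leaves it unchanged and lowers the norm. The same is then true of $R_y$, contrary to the definition of $g_y$. □

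### 1.2. The Risk Bound

Now let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ takes values in $S$ and $Y$ has conditional density $f(y|x)$. Estimators are always taken to be measurable. Define

$$K(g)=E[\rho_\tau(Y-g(X))-\rho_\tau(Y)],$$

which is finite for bounded $g$ without any moment condition on $Y$.

**Theorem 1.2.** If $f(g(x)|x)\ge m>0$ for all $g\in\mathcal C$ and $x\in S$, then every minimizer $\tilde g$ of $R$ over $\mathcal C$ satisfies

$$EK(\tilde g)\le\min_{g\in\mathcal C}K(g)+\frac{d}{m(n+1)}.$$

**Proof.** Draw one more observation $(X_*,Y_*)=(X_{n+1},Y_{n+1})$ and put $\bar g=g_{Y_*}$. This fit treats the $n+1$ observations symmetrically. The fits $g_y$ are measurable in $y$ and the data, being limits as $\epsilon\downarrow0$ of the unique minimizers of $R_y[g]+\epsilon\|g\|^2$.

Almost surely no member of $V$ interpolates $d+1$ observations. Indeed, given the design, those $d+1$ responses have a joint density, and they would have to fall in a subspace of dimension at most $d$. By symmetry,

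$$P(\bar g(X_*)=Y_*)\le d/(n+1).$$

The set $A=\{y:g_y(X_*)=y\}$ does not depend on $Y_*$, and $f(\cdot|X_*)\ge m$ on it. By Theorem 1.1 it contains the open interval between $\tilde g(X_*)$ and $\bar g(X_*)$. Hence

$$m\,E|\tilde g(X_*)-\bar g(X_*)|\le E\int_Af(y|X_*)\,dy=P(\bar g(X_*)=Y_*)\le\frac d{n+1}.\tag{1.1}$$

Write $\ell_i(g)=\rho_\tau(Y_i-g(X_i))-\rho_\tau(Y_i)$. For any fixed $g\in\mathcal C$, symmetry and the optimality of $\bar g$ give

$$E\ell_{n+1}(\bar g)=\frac1{n+1}E\sum_{i=1}^{n+1}\ell_i(\bar g)\le K(g).$$

Since $\tilde g$ is independent of the new observation,

$$EK(\tilde g)=E\ell_{n+1}(\tilde g)\le E\ell_{n+1}(\bar g)+E|\tilde g(X_*)-\bar g(X_*)|,$$

and (1.1) finishes the proof. □

### 1.3. Extensions

Nothing so far is special to splines or to a scalar covariate. Theorem 1.2 applies to additive models and to fits constrained to be monotone or convex, provided $\mathcal C$ is compact and convex and the density bound holds on its range. The model need not be correctly specified, and no design matrix has to be invertible.

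## 2. ASYMPTOTICS

Let $X$ have support $S\subset[0,1]$, and write $\|u\|_2^2=E_Xu(X)^2$. Let $g_0$ be the $\tau$th conditional quantile function of $Y$ given $X$. As in KN, $g_0$ has a bounded second derivative. We need only that $g_0'$ is Lipschitz, with constant $\kappa$.

Let $\mathcal G_n$ be the set of $C^1$ piecewise quadratics on the uniform mesh of width $h=1/p_n$ that satisfy $\int_0^1|g''|\le\Delta_n$. It is a polyhedron in a space of dimension $p_n+2$. The estimator $\hat g_n$ is any minimizer of $R$ over $\mathcal G_n$.

KN write $p_n=O(n^{1/5}/\log n)$ and $\Delta_n=O(\log n)$. Lower bounds must also be understood, since a bounded $p_n$, or $\Delta_n=0$, generally rules out consistency. We read the first relation as an exact order and require $\Delta_n\ge\int|g_0''|$ for large $n$. The latter is automatic if $\Delta_n\to\infty$.

We assume that, for some positive $m$, $M$ and $\delta$,

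$$m\le f(y|x)\le M\qquad\text{whenever } x\in S,\ |y-g_0(x)|\le\delta.\tag{2.1}$$

KN state these bounds only at $y=g_0(x)$, where a density can be altered at will, and their proof uses an integrated form of the lower bound on a band. Their bounds imply (2.1), with adjusted constants, if the density is continuous at $g_0(x)$ uniformly in $x$.

Finally, put

$$\omega(t)=\inf_{x\in S}P(|X-x|\le t).$$

This is positive for every design and every $t>0$. To see this, cover $S$ by finitely many intervals of radius $t/2$ centered in $S$; every interval in the infimum contains one of them. When $\Delta_n$ is unbounded we also assume

$$\log(1/\omega(t))=o(1/t)\qquad\text{as }t\downarrow0.\tag{2.2}$$

This holds for design densities bounded away from zero, for densities with finitely many zeros of polynomial order, and for all finitely supported designs.

**Theorem 2.** Suppose $g_0'$ is Lipschitz and (2.1) holds. Suppose that, for some $\beta>0$ and all large $n$, we have $n^\beta\le p_n\le n^{1-\beta}$ and $\Delta_n\ge\int|g_0''|$. Assume either

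(i) $\Delta_n=O(\log n)$ and (2.2) holds, or

(ii) $\Delta_n=O(1)$, the design being arbitrary.

Then

$$\|\hat g_n-g_0\|_2=O_p(r_n),\qquad r_n=p_n^{-2}+(p_n/n)^{1/2}.$$

In particular, $p_n\asymp n^{1/5}/\log n$ gives $O_p(n^{-2/5}(\log n)^2)$, and $p_n\asymp n^{1/5}$ gives $O_p(n^{-2/5})$.

**Proof.** *Approximation.* Extend $g_0$ beyond $[0,1]$ by its tangent lines. Let $\Lambda$ be its piecewise linear interpolant at the points $(j+\frac12)h$, $j\in\mathbf Z$, and set

$$s(x)=\frac1h\int_{x-h/2}^{x+h/2}\Lambda(t)\,dt.\tag{2.3}$$

This is a $C^1$ piecewise quadratic with knots $jh$. Interpolation contributes an error of at most $\kappa h^2/8$ and averaging at most $\kappa h^2/24$, so $|s-g_0|\le\kappa h^2/6$. By the mean value theorem, $s'(jh)=g_0'(\xi_j)$ for an increasing sequence $\xi_j$. Thus $\int|s''|\le\int|g_0''|$, and $s\in\mathcal G_n$.

*The fit within the band.* Regard the members of $\mathcal G_n$ as functions on $S$; they still form a polyhedron. Then

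$$\mathcal C=\{g\in\mathcal G_n:|g-g_0|\le\delta\text{ on }S\}$$

is compact and convex, and it contains $s$ for large $n$. With $F$ the conditional distribution function,

$$K(g)-K(g_0)=E\int_{g_0(X)}^{g(X)}(F(y|X)-\tau)\,dy.$$

For $g\in\mathcal C$, (2.1) places this between $\frac m2\|g-g_0\|_2^2$ and $\frac M2\|g-g_0\|_2^2$. Comparing with $s$ in Theorem 1.2, we find that every minimizer $\tilde g$ of $R$ over $\mathcal C$ satisfies

$$E\|\tilde g-g_0\|_2^2\le\frac{M\kappa^2}{36\,m\,p_n^4}+\frac{2(p_n+2)}{m^2(n+1)}=O(r_n^2).\tag{2.4}$$

*Removing the band.* Join the least-norm minimizer over $\mathcal C$ to $\hat g_n$ by a segment, and let $\tilde g$ be the last point of the segment in $\mathcal C$. By convexity $\tilde g$ also minimizes $R$ over $\mathcal C$, so it obeys (2.4). It remains to show that $P(\tilde g\ne\hat g_n)\to0$.

If $\tilde g\ne\hat g_n$, then $u=\tilde g-g_0$ has $|u(x)|=\delta$ at some $x\in S$. Let $D$ be the diameter of $S$. By the mean value theorem $|u'|\le2\delta/D$ somewhere, so $|u'|\le L_n=2\delta/D+2\Delta_n$ everywhere. Hence $|u|\ge\delta/2$ at all points of $S$ within $t_n=\delta/(2L_n)$ of $x$. (If $D=0$ this holds trivially with $t_n=1$.) Thus $\|u\|_2^2\ge\delta^2\omega(t_n)/4$, and Markov's inequality gives

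$$P(\tilde g\ne\hat g_n)=O\big(r_n^2/\omega(t_n)\big).$$

In case (i), $t_n\ge c/\log n$ for some $c>0$, so $\omega(t_n)\ge n^{-o(1)}$. In case (ii), $\omega(t_n)$ is bounded away from zero. Since $r_n^2=O(n^{-\beta})$, the probability tends to zero in both cases. □

The spline (2.3) also satisfies $|s''|\le\kappa$, because the values of $s''$ are second difference quotients of $g_0$. The same proof therefore covers the $L_\infty$ constraint $\sup|g''|\le\Delta_n$, provided $\Delta_n\ge\kappa$ for large $n$.

## 3. COUNTEREXAMPLES

### 3.1. The Design Condition

KN's sketch obtains a quadratic lower bound on the expected loss for small deviations and then applies it to all deviations. Far from $g_0$ the loss grows only linearly. The estimator may therefore accept a large error where the design is thin in return for a small gain elsewhere.

**Theorem 3.** Let $\tau=\frac12$, $p_n=\lceil n^{1/5}/\log n\rceil$, $\Delta_n=\log n$ and $\gamma>1$. There exist a design with $\log(1/\omega(t))=O(t^{-\gamma})$ and a function $g_0$ with bounded second derivative for which the following holds. If $Y=g_0(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$, then

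$$\frac{\|\hat g_n-g_0\|_2}{n^{-2/5}(\log n)^2}\to\infty$$

in probability along a subsequence, whichever minimizers are chosen.

**Proof.** *One stage.* Start with a design supported on a finite set $Z\subset[0,a]$ and a smooth $g_0$ vanishing on $[a,1]$. Fix $a'\in(a,1)$ and $0<w\le\frac14$. For large $n$ write $h=1/p_n$, $\Delta=\log n$, and

$$\eta=\Delta^{-1/\gamma},\qquad H=\eta\Delta,\qquad\sigma=(3h^3/\Delta)^{1/2},\qquad\mu=h^4H^{-3/2}.$$

Then $H\to\infty$, $\sigma=o(h)$ and $h=o(\eta)$. Let $c$ be the last knot not exceeding $a'$, and let $b=a'+\eta$.

Put mass $w/4$ at each of $c-h$, $c-2h/3$, $c-h/3$ and $c+\sigma$. Put mass $\mu$ at $b$, and multiply the old masses by $1-w-\mu$. Add to $g_0$ the bump $h^2\phi((x-c-\sigma)/h)$, where $\phi$ is a fixed smooth function supported in $[-\frac13,\frac13]$ with $\phi(0)=1$. Now $g_0(c+\sigma)=h^2$, and $g_0$ vanishes at the other four new atoms. We claim that, with probability tending to one, every minimizer satisfies

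$$\hat g_n(b)\ge H/5.\tag{3.1}$$

We first construct a competitor $g^*=s_1+s_2$. Choose a fixed smooth function that equals $g_0(z)$ near each $z\in Z$ and vanishes on $[(a+a')/2,1]$, and let $s_1$ be its approximant (2.3). Let $s_2$ be the $C^1$ spline that is zero to the left of $c$, equals $\Delta(x-c)^2/(3h)$ on $[c,c+h]$, and is linear thereafter. The roughness of $g^*$ is $2\Delta/3+O(1)$. So, for large $n$, $g^*$ lies in $\mathcal G_n$, agrees with $g_0$ at every atom except $b$, and has $0\le g^*(b)\le H$.

For a vector $v=(v_z)$ indexed by the atoms other than $b$, define the convex function

$$Q_n(v)=\frac1{nh^4}\sum_{z\ne b}\ \sum_{i:X_i=z}[\rho_\tau(\varepsilon_i-h^2v_z)-\rho_\tau(\varepsilon_i)].$$

Put $\hat v_z=(\hat g_n(z)-g_0(z))/h^2$. From $R[\hat g_n]\le R[g^*]$ we get

$$Q_n(\hat v)\le\frac1{nh^4}\sum_{i:X_i=b}\rho_\tau(\varepsilon_i-g^*(b))=o_p(1),\tag{3.2}$$

since the middle expression has mean at most $\mu(1+H)/h^4\to0$.

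The dimension of $v$ is fixed. For each $v$, the mean of $Q_n(v)$ tends to a positive definite quadratic form in $v$, and its variance is $O(1/(nh^4))\to0$. Pointwise convergence in probability of convex functions on Euclidean space to a finite deterministic limit is uniform on compact sets (Pollard, 1991). So on any fixed sphere about the origin, $Q_n$ exceeds a positive constant with probability tending to one. By convexity and $Q_n(0)=0$, the same holds outside the sphere. With (3.2) this gives $\hat v=o_p(1)$, uniformly over minimizers.

Let $q$ be the quadratic equal to $\hat g_n$ on $[c-h,c]$. It is $o_p(h^2)$ at the three equally spaced atoms there. By Lagrange's formula, $q=o_p(h^2)$ and $q'=o_p(h)$ on $[c-h,c+h]$. On $[c,c+h]$ we have $\hat g_n=q+\alpha(x-c)^2$, and the atom at $c+\sigma$ forces $\alpha\sigma^2=h^2(1+o_p(1))$. Consequently

$$\hat g_n'(c)=o_p(1),\qquad\hat g_n'(c+h)=(\tfrac23+o_p(1))\Delta.$$

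Only $(\frac13+o_p(1))\Delta$ of the roughness allowance remains. With probability tending to one, therefore, $\hat g_n(c+h)>0$ and $\hat g_n'\ge\Delta/4$ on $[c+h,b]$. This interval has length at least $\eta-h$, which proves (3.1).

*Iteration.* Begin with $X=0$, $g_0=0$, $b_0=0$, $\eta_0=\frac14$ and $n_0=1$. At stage $k\ge1$ take

$$a=b_{k-1},\qquad a'=b_{k-1}+\eta_{k-1},\qquad w_k=2^{-k-2}/n_{k-1}.$$

Choose $n_k>n_{k-1}$ so large that (3.1) has probability at least $1-1/k$, that $2h_k\le\eta_k\le\eta_{k-1}/2$, and that $1/n_k\le\mu_k\le w_k/4$. All atoms then lie in $[0,\frac34]$.

The bumps have disjoint supports and uniformly bounded second derivatives. Their sum $g_0$ has a bounded second derivative, which exists at the accumulation point because $h_k/\eta_k\to0$.

Stage $j$ changes the law of $(X,Y)$ by at most $2w_j$ in total variation. These laws therefore converge, and the laws of a sample of size $n_k$ under the limit and under stage $k$ differ by at most $n_k\sum_{j>k}2w_j\le2^{-k-1}$. Each atom keeps at least half its original mass. Since $g_0(b_k)=0$, under the limit law we have, with probability tending to one,

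$$\|\hat g_{n_k}-g_0\|_2\ge(\mu_k/2)^{1/2}H_k/5=h_k^2H_k^{1/4}/(5\sqrt2).$$

As $h^2\sim n^{-2/5}(\log n)^2$ and $H_k\to\infty$, this is the asserted divergence.

Finally, let $5\eta_{k+1}\le t<5\eta_k$ with $k\ge1$. The atoms added after stage $k$, and their limit, lie in an interval of length $5\eta_{k+1}$. So an interval of radius $t$ centered in $S$ contains either an atom present at stage $k$ or all those added at stage $k+1$. In both cases its mass is at least $w_{k+1}/2$. Hence $\log(1/\omega(t))=O(k+\log n_k)=O(\eta_k^{-\gamma})=O(t^{-\gamma})$. □

### 3.2. The Form of the Penalized Solutions

KN's other two theorems assert that the $L_1$ and $L_\infty$ penalized problems have parabolic spline solutions with knots at the design points. The rate theorem does not depend on them, and both fail as printed. Koenker, Ng and Portnoy (1994) replace the first by a result on linear splines. In the examples below, $\tau=\frac12$ and the penalty weight $\lambda>0$ is small.

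For the $L_1$ penalty, observe $|x-\frac12|$ at $\frac14,\frac12,\frac34$. The second difference at these points is $Tg=\int kg''$, where $k(x)=(\frac14-|x-\frac12|)_+$. Every parabolic spline has objective at least

$$\tfrac14|\tfrac12-Tg|+\lambda\int|g''|>2\lambda,$$

because $\int|g''|>4|Tg|$ unless $g$ is linear. Rounding the corner of $|x-\frac12|$ gives objectives tending to $2\lambda$. So no parabolic spline is optimal.

For the $L_\infty$ penalty, observe $g^*(x)=(x-\frac12)|x-\frac12|$ at $\frac15,\dots,\frac45$. The third difference is $Tg=\int kg''$, where now $k$ has the sign of $x-\frac12$ on $(\frac15,\frac45)$ and vanishes elsewhere. The objective is at least

$$\tfrac16|Tg^*-Tg|+\lambda|Tg|\Big/\int|k|\ \ge\ 2\lambda,$$

which is its value at $g^*$. Equality forces $g''=2\,\mathrm{sgn}\,k$ almost everywhere on $(\frac15,\frac45)$. This requires a knot at $\frac12$, which is not a design point.

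## 4. Acknowledgement

The closest antecedent of Section 1 is the work of Gibbs, Cherian and Candès (2023, 2025) on coverage probabilities. Their first paper uses a quantile fit augmented by a trial response, together with the interpolation bound $d/(n+1)$. Proposition 3.1 of their second is a dual counterpart of the first step in our Theorem 1.1. The second step is the invariance, noted by Koenker and Bassett (1978), of a quantile fit when a response moves without crossing it.

Li, Liu and Zhu (2007) relate the number of interpolated points to the sensitivity of the fit. Bounding risk by omitting one observation goes back at least to Vapnik and Chervonenkis (1974), and Koren and Levy (2015) obtain $d/n$ bounds in this way for exp-concave losses. Localization along a segment is standard; see van de Geer (2007). The approximant (2.3) is Schoenberg's; see de Boor (1978). We have not seen the inequality (1.1), its consequence Theorem 1.2, or Theorem 3 elsewhere.
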